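# Counting and sampling excited states of Curie–Weiss Hamiltonians at the ground-state ratio 2/π

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest value of an inhomogeneous Curie–Weiss Hamiltonian on $n$ spins is a squared $2\to1$ norm, whose approximation threshold is $2/\pi$. We show that the $k$-th largest value can be approximated in deterministic polynomial time with any ratio below $2/\pi$, for all $k\le 2^n/\mathrm{poly}(n)$. We also sample configurations of the reported value so that none has probability above $1/k$. Hence the states above any energy threshold can be counted and sampled with no loss of entropy, provided the threshold is relaxed by this ratio. Unless P = NP, the constant $2/\pi$ is optimal at every entropy density below $\log 2$.

## 1 Introduction

An approximation algorithm usually promises one good solution. In statistical physics one also needs to know how many good solutions there are, since a large family of excited states can outweigh the ground state.

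For example, Worah, Khot and Varadhan [1] model protein conformations by a Hamiltonian $H(s)=\|A^Ts\|^2$ on $\{\pm1\}^n$, whose maximum is $\|A\|_{2\to1}^2$. They look for alternative conformations among unit vectors $z$ with $\|Az\|_1\ge\varepsilon\cdot\mathsf{OPT}$. Each such vector gives a configuration $\mathrm{sign}(Az)$ with $H\ge(\varepsilon\cdot\mathsf{OPT})^2$. This suggests a question: *how many configurations survive such a conditioning, and can an efficient algorithm reach that many?* Equivalently, how well can one approximate the $k$-th energy level when $k$ is exponentially large?

For $k=1$, Nesterov [2] achieved the ratio $2/\pi$, a constant that goes back to Rietz [3]. Briët, Regev and Saket [4] proved that improving it is NP-hard. For larger $k$, Lawler's scheme [5] lists solutions one at a time, so its cost grows with $k$. The rank-one case is knapsack counting [6]. For general quadratic forms, De, Diakonikolas and Servedio [7] count up to a small additive fraction of $2^n$, which does not resolve exponentially rare sets. The tail and moment estimates of Dilworth and Montgomery-Smith [8] and Latała [9] do reach such sets, but they lose universal constant factors. The rounding of Li and Risteski [10] loses constant factors in both correlations and entropy. We know of no earlier sharp ratio for exponentially large $k$.

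Free-energy approximations such as [10, 11] do not settle the question either. They control only the concave envelope of the entropy, and entropies of mean-field models need not be concave [12]. Likewise, a rounding can have large mean energy and large Shannon entropy merely by mixing a few excellent states with many poor ones.

We therefore bound the probability of every individual output. The algorithm finds a point of a convex relaxation whose covariance has no large eigenvalue. It then raises a Gaussian external field gradually and stops when the energy first crosses the target. The relaxation uses familiar tools: the concavity behind the Jaakkola–Jordan bound [13], log-determinant entropy bounds [14], and the Gaussian channel used in [15, 16]. Removing large eigenvalues is in the spirit of correlation rounding and reweighting [17, 18]. The main new step is the first-crossing analysis.

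The paper has two main results: (1) the optimal approximation ratio for energy levels, with a matching sampler (Theorems 2 and 3); and (2) counting, sampling and free-energy estimates for the conditioned ensemble at every threshold (Theorem 4). Section 2 gives the framework, Section 3 the application, and Section 4 a discussion. All proofs are in the supplement.

## 2 Theoretical Framework

### 2.1 Curie–Weiss Hamiltonians and energy levels

Let $n\ge2$, and let $A\in\mathbb Q^{n\times d}$ be a nonzero matrix with rows $a_1,\dots,a_n$. Put
$$H(s)=\Big\|\sum_i s_ia_i\Big\|^2\quad(s\in\{\pm1\}^n),\qquad \tau=\sum_i\|a_i\|^2 .$$
We assume nothing about the rank of $A$ or the signs and sizes of its entries. Large values of $H$ are the favoured ones, as in the proof of Theorem 1 of [1].

List the values of $H$ with multiplicity as $E_1\ge\dots\ge E_{2^n}$, and let $N(x)=|\{s:H(s)\ge x\}|$. Thus $E_k\ge x$ if and only if $N(x)\ge k$. The *entropy cost* of level $k$ is
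$$u=\log(2^n/k).$$

### 2.2 A convex relaxation of the $k$-th level

Fix an accuracy $\gamma$, where $1/\gamma\ge2$ is an integer, and define
$$K=\frac4\gamma,\quad \delta=\frac{\gamma^2}{256},\quad J=\frac K\delta,\quad \rho=\Big(\frac{\delta}{300J}\Big)^2,\quad \eta=\frac{\rho}{2K^2},\quad \sigma=\frac\eta6 .$$
Let $t_j=\sqrt{j\delta u}$ for $0\le j\le J$, so that $t_J^2=Ku$. Write $\kappa=\pi/2$, $L=\log\cosh$, and
$$G(b)=\sum_iL(\langle a_i,b\rangle)=\log\Big(2^{-n}\sum_s e^{\langle A^Ts,\,b\rangle}\Big).\tag{1}$$

Let $\mathcal K$ be the set of pairs $(z,C)$, with $z\in\mathbb R^d$, $C\succeq zz^T$ and $\operatorname{tr}C=1$, such that
$$\sum_iL\Big(t_j\sqrt{a_i^T(I+t_j^2C)a_i}\Big)+\frac12\log\det(I+t_j^2C)\ \ge\ t_j^2-(1+\delta)u\qquad(1\le j\le J).\tag{2}$$
The function $r\mapsto L(\sqrt r)$ is concave, because $\tanh(y)/y$ decreases for $y>0$. Hence $\mathcal K$ is compact and convex. It relaxes the statement $E_k\ge1$ in the following sense.

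**Lemma 1 (Moment constraints).** *Let $S\subseteq\{H\ge1\}$ satisfy $|S|\ge ke^{-\delta u}$. Let $s$ be uniform on $S$, and put $w=w(s)=A^Ts/\|A^Ts\|$. Then $(\mathbb Ew,\mathbb Eww^T)\in\mathcal K$.*

### 2.3 Algorithm and approximation guarantees

The rounding needs a point of $\mathcal K$ whose covariance $D=C-zz^T$ has small operator norm. This condition is not convex. We instead search for a centre $p\in\mathbb R^d$, using the matrix
$$M_p(z,C)=C-zp^T-pz^T+pp^T=D+(z-p)(z-p)^T,$$
which is affine in $(z,C)$.

> **Algorithm 1: Estimating the $k$-th level**
>
> For $x=n\tau,\ n\tau/(1+\gamma),\ n\tau/(1+\gamma)^2,\dots$ do the following.
>
> 1. Form $\mathcal K$ for the rescaled matrix $A/\sqrt x$. If it is empty, go to the next $x$.
> 2. Explore a tree of centres with root $p=0$, discarding nodes with $\|p\|>2$ or depth above $\sigma^{-2}$. At a node $p$:
>    - Minimize $\|M_p\|_F$ over $\mathcal K$. Let $(z,C)$ be a minimizer and $M^*=M_p(z,C)$.
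>    - If $\|M^*\|_F\le\eta$, **return** $x$, $(z,C)$ and $\widehat E_k=(1-\gamma)x/\kappa$.
>    - Otherwise take an orthonormal eigenbasis of $M^*$. For each basis vector $\theta$ with eigenvalue above $\eta^2/2$, create the children $p\pm\sigma\theta$.

The sampler works with the rescaled matrix and the returned pair. Set
$$x_0=(1-\gamma)/\kappa,\qquad \Delta_j=\tfrac12\log\det(I+t_j^2D),\qquad R=\{0,n^{-4},2n^{-4},\dots,J\}.$$
Let $\ell_j$ be the logarithm of the density of $\mathcal N(t_jz,I+t_j^2D)$ with respect to $\mathcal N(0,I)$.

> **Algorithm 2: First-crossing rounding**
>
> Repeat the following trial until it produces an output.
>
> 1. Independently draw $\omega\sim\mathcal N(0,I)$, $\zeta\sim\mathcal N(z,D)$, and $U_1,\dots,U_n$ uniform on $[-1,1]$.
> 2. Put $g_j=\omega+t_j\zeta$ and $b_j=\sqrt\kappa\,t_jg_j$. Interpolate linearly to get a path $b(r)$, $0\le r\le J$, with $b(j)=b_j$.
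> 3. Abandon the trial unless the draw is *regular*, meaning that
> $$\ell_j(g_j)\le t_j^2/2-\Delta_j+\delta u\qquad(0\le j\le J),\tag{3}$$
> $$G(b(r))\ge t_j^2-\Delta_j-u-\gamma u/16\qquad(r\in R,\ j=\lfloor r\rfloor).\tag{4}$$
> 4. Set $s_i(r)=1$ if $U_i\le\tanh\langle a_i,b(r)\rangle$, and $s_i(r)=-1$ otherwise.
> 5. Find the first $r\in R$, if any, with $H(s(r))\ge x_0$. **Output** $s(r)$ if $r=0$ or if $s(r)$ differs from $s(r-n^{-4})$ in exactly one spin.

**Theorem 2 (Energy levels).** *For every $\alpha\in(0,2/\pi)$ there are constants $\gamma$ and $c$ such that the following holds for all $A$ and all integers $1\le k\le2^n/n^c$.*

1. *Algorithm 1 deterministically computes $\widehat E_k$ with $\alpha E_k\le\widehat E_k\le E_k$.*
2. *Algorithm 2 outputs a configuration with $H(s)\ge\widehat E_k$, in the original scale. No configuration is output with probability above $1/k$.*

*The running time, in expectation for Algorithm 2, is a constant depending on $\alpha$ times a fixed polynomial in the size of $A$.*

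**Theorem 3 (Optimality).** *Fix $\lambda\in(0,1]$ and a polynomial-time computable integer $k(n)$ with $1\le k(n)\le2^{n-n^\lambda}$. Approximating $E_{k(n)}$ with any fixed ratio $\alpha>2/\pi$ is NP-hard. Approximating the $k(n)$-th smallest value of $H$ is NP-hard for every ratio $\alpha>0$.*

Theorem 2 also covers $\|a_0+A^Ts\|^2$, and hence pinned spins. Add a spin $s_0$ with row $a_0$, which doubles every multiplicity. Then use level $2k$ and output $s_0s$.

## 3 Application: Conditioned Free-Energy and Ensembles

For $\beta\ge0$ and $x>0$, define the conditioned partition function
$$Z(\beta,x)=\sum_{s:\,H(s)\ge x}e^{\beta H(s)},$$
so that $Z(0,x)=N(x)$. The next result has no restriction on the size of the conditioned set.

**Theorem 4 (Conditioned ensemble).** *Fix $\alpha\in(0,2/\pi)$. Given $A$ and rationals $\beta\ge0$ and $x>0$, a randomized polynomial-time algorithm computes $\log\widehat Z$ such that, with probability at least $3/4$,*
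$$(1-\tfrac1n)\,Z(\beta,x)\le\widehat Z\le(1+\tfrac1n)\,Z(\beta/\alpha,\alpha x).$$
*If $N(x)\ge1$, one can also sample, in expected polynomial time, from a distribution on $\{H\ge\alpha x\}$ whose probabilities are all at most $1/N(x)$.*

The sampled ensemble therefore has min-entropy at least $\log N(x)$, the full entropy of the conditioned set.

## 4 Discussion

**Physical interpretation.** Algorithm 2 is a cooling schedule in which the spins respond independently to a random field. Constraint (2) limits the entropy spent at each temperature while the energy is still below the target. The first state above the target is one flip away from a state below it, so it costs only $O(\log n)$ more entropy. The slack $\gamma$ in the threshold pays for this. The factor $2/\pi$ enters only through a one-dimensional inequality, Lemma 7.

**Limitations.** The constant in the running time is $2^{\mathrm{poly}(1/\gamma)}$, so the result is theoretical, and we make no claims about protein data. The sampler need not be close to uniform on a level set. We condition on energy only, and do not impose the unbalance constraint of [1].

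**Future directions.** It would be useful to know whether feasibility of $\mathcal K$ alone, without the search for a centre, gives the same ratio. One can also ask whether the levels of a bilinear form are approximable within Grothendieck's constant.

## Methods

**Numerical precision.** We describe the algorithms in exact arithmetic. The set $\mathcal K$ is bounded and is defined by one linear matrix inequality, one linear equation and $J$ concave inequalities. The comparison points in the proof of Lemma 5 satisfy (2) with slack $\delta u/2$. Mixing in a small multiple of $(0,I/d)$ therefore places them in the relative interior of $\mathcal K$. The ellipsoid method then gives the inequalities used there up to exponentially small errors, which affect only the constants.

For the sampler we prove the bound $1/(2k)$. This leaves room for a total variation error of $2^{-n-1}$, so polynomially many bits suffice.

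## A Supplementary Information

### A.1 Notation

We write $\mu$ for the uniform measure on $\{\pm1\}^n$, and $\mathcal R$ for the event that a draw is regular.

In Lemmas 5–10 we assume $u\ge c\log n$, with $c$ sufficiently large in terms of $\gamma$. Since $c\log2\le u\le n\log2$, both $u$ and $n$ then exceed any required constant depending on $\gamma$. The lemmas concern an arbitrary matrix $A$. When they are applied to $A/\sqrt x$, the symbols $H$, $E_k$, $\tau$ and $G$ refer to that matrix.

### A.2 Lemma Statements for Algorithms 1 and 2

**Lemma 5 (Search).** *The tree in Algorithm 1 has $2^{\mathrm{poly}(1/\gamma)}$ nodes. Any returned pair satisfies $0\preceq D\preceq\eta I$. If $E_k\ge1$, then a pair is returned.*

**Lemma 6 (A priori bounds).** *We have $\tau/2\le E_k\le n\tau$. If $E_k\le2$, then $\sqrt{u+G}$ is $\sqrt{18/u}$-Lipschitz on $\mathbb R^d$.*

**Lemma 7 (Gaussian comparison).** *Every real Gaussian variable $Y$, of any mean, satisfies $\mathbb EL(\sqrt\kappa\,Y)\ge L\big(\sqrt{\mathbb EY^2}\big)$.*

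In the next three lemmas, assume that $E_k\le2$, $(z,C)\in\mathcal K$ and $D\preceq\eta I$.

**Lemma 8 (Regularity).** $\mathbb P(\mathcal R)\ge7/8$.

**Lemma 9 (States below the target).** *If $H(s)<x_0$, then for every $r\in R$,*
$$\mathbb P(s(r)=s,\ \mathcal R)\le k^{-1}e^{-\gamma u/8}.$$
*For $r=J$, this probability is at most $2^{-n}e^{-u/2}$.*

**Lemma 10 (One trial).** *A trial produces an output with probability at least $1/2$. It outputs any fixed configuration with probability at most $1/(4k)$.*

**Proof structure.** Lemmas 1 and 5 show that the estimate is not too small. Lemmas 6 and 7 give Lemma 8. Lemmas 8 and 9 give Lemma 10, which proves the sampling guarantee and shows that the estimate is not too large.

### A.3 Detailed Proofs

#### Proof of Theorem 2 (energy levels)

Choose $\gamma$ with $\frac2\pi\cdot\frac{1-\gamma}{1+\gamma}\ge\alpha$. By Lemma 5, Algorithm 1 passes over a threshold $x$ only if $E_k<x$. Since $\tau/2\le E_k\le n\tau$, it stops after $O(\gamma^{-1}\log n)$ thresholds, at a value $x$ with $E_k\le(1+\gamma)x$. Hence $\widehat E_k\ge\alpha E_k$.

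For the matrix $A/\sqrt x$ we have $E_k\le2$, so Lemma 10 applies. Algorithm 2 uses at most two trials in expectation, and it outputs each configuration with probability at most $1/(2k)$. In the original scale, every output has $H\ge x_0x=\widehat E_k$. The output distribution has at least $2k$ points in its support, so $E_k\ge\widehat E_k$. ∎

#### Proof of Theorem 3 (optimality)

Theorem 1.3 of [4] states that approximating $\|A\|_{2\to1}$ with any fixed ratio above $\sqrt{2/\pi}$ is NP-hard. By duality, $E_1=\|A\|_{2\to1}^2$.

Given an instance with $n_0$ rows, append zero rows until there are $n=n_0^{\lceil1/\lambda\rceil}$. Every value of $H$ now has multiplicity at least $2^{n-n_0}\ge k(n)$, so $E_{k(n)}=E_1$. This proves the first claim.

The same padding makes the $k(n)$-th smallest value equal to $\min H$. For $d=1$, deciding whether $\min H=0$ is the NP-complete Partition problem. ∎

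#### Proof of Theorem 4 (conditioned ensemble)

First let $\beta=0$, and put $k_0=\lfloor2^n/n^c\rfloor$. If $k_0=0$, enumerate the cube. Otherwise there are two cases.

*Case 1: $\widehat E_{k_0}\ge\alpha x$.* Then $N(\alpha x)\ge k_0\ge2^n/(2n^c)$. Polynomially many uniform samples estimate $N(\alpha x)$ within a factor $1\pm1/n$, with exponentially small failure probability. Rejection sampling gives the uniform law on $\{H\ge\alpha x\}$. Both claims follow because $N(\alpha x)\ge N(x)$.

*Case 2: $\widehat E_{k_0}<\alpha x$.* Set $\widehat E_0=\infty$. Bisection finds, in $O(n)$ calls, an integer $0\le k<k_0$ with $\widehat E_k\ge\alpha x>\widehat E_{k+1}$. This does not require the estimates to be monotone. Theorem 2 gives $N(\alpha x)\ge k$ and $E_{k+1}<x$. Therefore
$$N(x)\le k\le N(\alpha x).$$
Return $k$. If $N(x)\ge1$, then $k\ge1$, and we use the sampler for level $k$.

For $\beta>0$, choose $\alpha'\in(\alpha,2/\pi)$ with $q=\alpha'/\alpha$ rational. Run the counting procedure with ratio $\alpha'$ at the polynomially many points $xq^l\le n\tau$, $l\ge0$. Let $\widehat N$ equal the $l$-th estimate on $[xq^l,xq^{l+1})$, and let it vanish beyond these intervals. With probability at least $3/4$,
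$$(1-\tfrac1n)N(y)\le\widehat N(y)\le(1+\tfrac1n)N(\alpha y)\qquad\text{for all }y\ge x.$$
Define $\widehat Z$ by substituting $\widehat N$ for $N$ in the identity
$$Z(\beta,x)=e^{\beta x}N(x)+\int_x^\infty\beta e^{\beta y}N(y)\,dy .$$
Substituting $y\mapsto N(\alpha y)$ instead gives $Z(\beta/\alpha,\alpha x)$, which proves the claim. ∎

#### Proof of Lemma 1 (moment constraints)

Put $z=\mathbb Ew$ and $C=\mathbb Eww^T$. Then $C\succeq zz^T$ and $\operatorname{tr}C=1$.

Fix $t\ge0$. Let $g=\omega+tw$, where $\omega\sim\mathcal N(0,I)$ is independent of $s$. Let $\nu_g$ be the conditional law of $s$ given $g$. The Gibbs variational inequality applied to (1) gives
$$G(tg)\ge\mathbb E\big[t\langle A^Ts,g\rangle\mid g\big]-\mathrm{KL}(\nu_g\|\mu).$$
The first term has mean $t^2\,\mathbb E\|A^Ts\|\ge t^2$. The divergence has mean
$$\log(2^n/|S|)+\mathrm I(s;g)\le(1+\delta)u+\mathrm I(s;g),$$
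where $\mathrm I$ denotes mutual information.

We have $\mathbb Egg^T=I+t^2C$. The centred Gaussian maximizes differential entropy $h$ for a given second moment matrix, so
$$\mathrm I(s;g)=h(g)-h(\omega)\le\tfrac12\log\det(I+t^2C).$$
Finally, concavity of $r\mapsto L(\sqrt r)$ gives
$$\mathbb EG(tg)\le\sum_iL\Big(t\sqrt{a_i^T(I+t^2C)a_i}\Big).$$
Combining these bounds at $t=t_j$ proves (2). ∎

#### Proof of Lemma 5 (search)

At an explored node, $\|z\|\le1$ and $\|p\|\le2$. Hence $M^*\succeq0$ and $\operatorname{tr}M^*\le9$, so the node has at most $36/\eta^2$ children. Together with the depth bound, this bounds the size of the tree. A returned pair satisfies $0\preceq D\preceq M^*\preceq\eta I$.

Now let $E_k\ge1$. Then $\mathcal K$ is nonempty by Lemma 1. Suppose that no pair is returned. We construct, for every $l\ge0$, a node $p$ of depth $l$ and a set $S_l\subseteq\{H\ge1\}$ with
$$|S_l|\ge k(\sigma^2/2)^l,\qquad \|w(s)-p\|^2\le1-l\sigma^2\quad(s\in S_l).\tag{5}$$
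This is impossible for $l>\sigma^{-2}$, which gives the contradiction.

For $l=0$, take $p=0$ and $S_0=\{H\ge1\}$. Suppose (5) holds for $l$. Since $S_l$ is nonempty, $\|p\|\le2$ and $l\le\sigma^{-2}$, so the node is explored. Since $u$ is large, $|S_l|\ge ke^{-\delta u/2}$. By Lemma 1, the matrix
$$M=\mathbb E_{s\in S_l}(w-p)(w-p)^T$$
lies in the convex set $M_p(\mathcal K)$. The matrix $M^*$ is the point of least Frobenius norm in that set, so
$$\langle M^*,M\rangle\ge\|M^*\|_F^2>\eta^2.$$

Because $\operatorname{tr}M\le1$, eigenvalues of $M^*$ that are at most $\eta^2/2$ contribute at most $\eta^2/2$ to this inner product. The other eigenvalues sum to at most $9$. One of their eigenvectors $\theta$ therefore satisfies
$$\theta^TM\theta>\eta^2/18=2\sigma^2.$$

The variable $Y=\langle w-p,\theta\rangle$ has $|Y|\le1$ and $\mathbb EY^2>2\sigma^2$. Hence $\mathbb P(|Y|\ge\sigma)>\sigma^2$. After replacing $\theta$ by $-\theta$ if necessary, the set $S_{l+1}=\{s\in S_l:Y\ge\sigma\}$ has size at least $\sigma^2|S_l|/2$. On this set,
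$$\|w-p-\sigma\theta\|^2=\|w-p\|^2-2\sigma Y+\sigma^2\le1-(l+1)\sigma^2 .$$
So (5) holds for the child $p+\sigma\theta$. ∎

#### Proof of Lemma 6 (a priori bounds)

Cauchy–Schwarz gives $H\le n\tau$. Under $\mu$ we have $\mathbb EH=\tau$ and
$$\mathbb EH^2=\tau^2+2\sum_{i\ne j}\langle a_i,a_j\rangle^2\le3\tau^2.$$
The Paley–Zygmund inequality gives $\mu(H\ge\tau/2)\ge1/12\ge e^{-u}$. Hence $E_k\ge\tau/2$.

Now assume $E_k\le2$. Then $\tau\le4$ and $\mu(H>2)\le e^{-u}$. Take $m\in[-1,1]^n$ with $\|m\|^2\le u/2$, and let $\nu$ be the product measure with mean $m$. By Cauchy–Schwarz,
$$\nu(H>2)\le\Big(e^{-u}\prod_i(1+m_i^2)\Big)^{1/2}\le e^{-u/4}<\tfrac12 .$$
Also $\mathbb E_\nu\|A^T(s-m)\|^2\le4$, so $\|A^T(s-m)\|^2\le8$ with probability at least $1/2$. Some $s$ satisfies both this bound and $H(s)\le2$. Therefore $\|A^Tm\|^2\le(\sqrt2+\sqrt8)^2=18$. Scaling down longer vectors, we obtain
$$\|A^Tm\|^2\le\max\{18,\ 36\|m\|^2/u\}\qquad\text{for all }m\in[-1,1]^n .$$

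We have $\nabla G(b)=A^Tm$ with $m_i=\tanh\langle a_i,b\rangle$, and
$$\|m\|^2\le-\sum_i\log(1-m_i^2)=2G(b).$$
Thus $\|\nabla G\|^2\le72(u+G)/u$, which gives $\|\nabla\sqrt{u+G}\|^2\le18/u$. ∎

#### Proof of Lemma 7 (Gaussian comparison)

Write $Y=a+v\xi$ with $\xi$ standard normal. By symmetry and continuity, we may take $a\ge0$ and $v>0$.

The function $f(y)=\mathbb E|y+v\xi|$ is even. For $y\ge0$, its derivative $f'(y)=\mathbb P(|v\xi|\le y)$ is concave and vanishes at $0$. Hence $f'(y)/y$ decreases, and $r\mapsto f(\sqrt r)$ is concave. For an independent standard normal $\xi'$, Jensen's inequality gives
$$\mathbb E|Y|=f(a)\ge\mathbb Ef(a\xi')=\sqrt{(a^2+v^2)/\kappa}.$$
Since $L$ is even, convex and increasing on $[0,\infty)$,
$$\mathbb EL(\sqrt\kappa Y)\ge L(\sqrt\kappa\,\mathbb E|Y|)\ge L\big(\sqrt{\mathbb EY^2}\big).\qquad∎$$

#### Proof of Lemma 8 (regularity)

For large $u$, the choice of $\eta$ gives
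$$t_J^2+\eta t_J^4=Ku+\eta K^2u^2\le\rho u^2.\tag{6}$$
Conditions (3) and (4) hold automatically when $j=0$, so let $j\ge1$.

**Step 1: the likelihood ratios.** Put $t=t_j$ and $\Sigma=I+t^2D$. Write $g_j=tz+\Sigma^{1/2}\xi$ with $\xi\sim\mathcal N(0,I)$. Then
$$\ell_j(g_j)=\tfrac12t^2\|z\|^2+t\langle z,\Sigma^{1/2}\xi\rangle+\tfrac12t^2\xi^TD\xi-\Delta_j .$$
Since $\|z\|^2+\operatorname{tr}D=1$, its mean is $t^2/2-\Delta_j$. Its variance is
$$t^2z^T\Sigma z+\tfrac12t^4\|D\|_F^2\le t^2+\eta t^4\le\rho u^2 .$$
By Chebyshev's inequality and a union bound, (3) fails with probability at most $J\rho/\delta^2$.

**Step 2: the means of $G$.** Let $\bar G_j=\mathbb EG(b_j)$. We have $\mathbb Eg_jg_j^T=I+t_j^2C$, so Lemma 7 and (2) give
$$\bar G_j\ge t_j^2-(1+\delta)u-\tfrac12\log\det(I+t_j^2C).$$
Since $C=D+zz^T$, the matrix determinant lemma gives
$$\tfrac12\log\det(I+t_j^2C)\le\Delta_j+\tfrac12\log(1+Ku)\le\Delta_j+\delta u.$$
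Hence
$$\bar G_j\ge B_j:=t_j^2-\Delta_j-(1+2\delta)u.\tag{7}$$

For $1\le j<J$, define the reflected point $b_j'=2b_j-b_{j+1}$. We claim that $\mathbb EG(b_j')\le\bar G_j$. Consider the convex function
$$(y_1,y_2)\mapsto\mathbb EG\big(\sqrt\kappa(y_1\omega+y_2\zeta)\big).$$
It is even in $y_1$ by the symmetry of $\omega$. Since $G$ is even, it is then also even in $y_2$. It is therefore nondecreasing in $|y_1|$ and in $|y_2|$. The point $b_j$ has coefficients $(t_j,t_j^2)$. The point $b_j'$ has coefficients $2t_j-t_{j+1}\in[0,t_j]$ and $t_{j-1}^2\in[0,t_j^2]$. This proves the claim.

**Step 3: concentration.** Let $b$ be any of the fewer than $2J$ Gaussian vectors $b_j,b_j'$. By (6), its covariance is at most $\kappa\rho u^2I$. Put $\Gamma=\sqrt{u+G(b)}$. Lemma 6 and the Gaussian Poincaré inequality give
$$\operatorname{Var}\Gamma\le18\kappa\rho u\le29\rho u.$$
If $\Gamma'$ is an independent copy of $\Gamma$, then
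$$\mathbb E|G(b)-\mathbb EG(b)|\le\mathbb E|\Gamma^2-\Gamma'^2|\le\sqrt{2\operatorname{Var}\Gamma\cdot4\,\mathbb E\Gamma^2}\le16\sqrt\rho\,\big(u+\mathbb EG(b)\big).$$
By Markov's inequality, except with probability $32J\sqrt\rho/\delta$, all these vectors satisfy
$$|G(b)-\mathbb EG(b)|\le\delta\big(u+\mathbb EG(b)\big).\tag{8}$$

**Step 4: interpolation.** Assume (8), and let $r=j+\vartheta$ with $0\le\vartheta<1$. Then $(1+\vartheta)b_j=b(r)+\vartheta b_j'$, where the last term is absent if $r=J$. Convexity of $G$, Step 2 and (8) give
$$G(b(r))\ge(1+\vartheta)G(b_j)-\vartheta G(b_j')\ge(1-3\delta)\bar G_j-3\delta u\ge B_j-3\delta(B_j+u).$$
We have $B_j+u\le Ku$ and $(2+3K)\delta\le4K\delta=\gamma/16$. This proves (4).

The total failure probability is at most $J\rho/\delta^2+32J\sqrt\rho/\delta<1/8$. ∎

#### Proof of Lemma 9 (states below the target)

Given $\omega$ and $\zeta$, the spins $s_i(r)$ are independent with means $\tanh\langle a_i,b(r)\rangle$. Therefore
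$$\mathbb P(s(r)=s,\ \mathcal R)=2^{-n}\,\mathbb E\Big[\mathbf 1_{\mathcal R}\,e^{\langle A^Ts,\,b(r)\rangle-G(b(r))}\Big].\tag{9}$$

Let $j=\lfloor r\rfloor$ and $l\in\{\lfloor r\rfloor,\lceil r\rceil\}$. On $\mathcal R$, condition (3) bounds the density of $g_l$ relative to $\mathcal N(0,I)$. Changing measure gives
$$\mathbb E\Big[\mathbf 1_{\mathcal R}\,e^{\langle A^Ts,\,b_l\rangle}\Big]\le\exp\Big(\frac{t_l^2}2-\Delta_l+\delta u+\frac{\kappa t_l^2H(s)}2\Big)\le\exp\Big(\big(1-\tfrac\gamma2\big)t_j^2-\Delta_j+2\delta u\Big).$$
The second inequality uses $\kappa H(s)<1-\gamma$, $\Delta_l\ge\Delta_j$ and $t_l^2\le t_j^2+\delta u$.

The point $b(r)$ lies between the two points $b_l$. So $e^{\langle A^Ts,b(r)\rangle}$ is at most the sum of the two endpoint exponentials. For large $u$ we have $2e^{2\delta u}\le e^{\gamma u/16}$. In (9), use either $G\ge0$ and $\Delta_j\ge0$, or condition (4). This gives
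$$\mathbb P(s(r)=s,\ \mathcal R)\le2^{-n}e^{\gamma u/8}\min\big\{e^{t_j^2},\ e^{u-\gamma t_j^2/2}\big\}.$$

Use the first term when $t_j^2\le u/2$, and the second otherwise. In both cases the minimum is at most $e^{u-\gamma u/4}$. Since $2^{-n}e^u=1/k$, the first claim follows. For $r=J$ we have $\gamma t_J^2/2=2u$, which gives the second claim. ∎

#### Proof of Lemma 10 (one trial)

We first bound the probability that two spins flip in the same step of $R$. Condition on $\omega$ and $\zeta$, and consider the $n^4$ steps inside $[j,j+1]$. Let $p_{il}$ be the probability that spin $i$ flips in step $l$. The field on each spin is affine on this interval, and $\tanh$ is monotone and $1$-Lipschitz. Hence
$$\sum_lp_{il}\le1,\qquad p_{il}\le\frac{|\langle a_i,b_{j+1}-b_j\rangle|}{2n^4}.$$
Different spins are conditionally independent. A double flip in this interval therefore has conditional probability at most
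$$\sum_{i\ne i'}\sum_lp_{il}\,p_{i'l}\le\frac1{2n^3}\sum_i|\langle a_i,b_{j+1}-b_j\rangle| .$$
Lemma 6 gives $\|a_i\|\le2$. So for every $j$,
$$\mathbb E|\langle a_i,b_j\rangle|\le2\sqrt\kappa\,t_j\sqrt{1+t_j^2}\le2\sqrt\kappa(1+Ku)\le3Kn.$$
Summing over the intervals, a double flip occurs with probability at most $3JK/n\le1/8$.

Summing the second bound of Lemma 9 over $s$ gives
$$\mathbb P(H(s(J))<x_0,\ \mathcal R)\le e^{-u/2}\le1/8.$$
By Lemma 8, with probability at least $5/8$ the draw is regular, the path reaches the target, and no double flip occurs. The trial then produces an output.

Finally, suppose a trial outputs a given configuration $s$. One possibility is $s(0)=s$, which has probability $2^{-n}$ because $b(0)=0$. Otherwise $\mathcal R$ holds and, at one of $Jn^4$ times, the path is at one of the $n$ neighbours of $s$, with energy below $x_0$. By Lemma 9, the total probability is at most
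$$2^{-n}+Jn^5k^{-1}e^{-\gamma u/8}=\frac1k\Big(e^{-u}+Jn^5e^{-\gamma u/8}\Big)\le\frac1{4k},$$
since $u\ge c\log n$ and $c$ is large. ∎
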